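# THE WORST-CASE COST OF EMPIRICAL LOG-OPTIMAL PORTFOLIO SELECTION FOR POSITIVE I.I.D. RETURNS

Claude

*Autonomous unpublished manuscript*

For $m$ stocks with positive i.i.d. return vectors, and with no moment condition, the empirical log-optimal portfolio almost surely earns at least a fraction $n^{-(m-1)/2-o(1)}$ of the optimal capital. No selector has a smaller exponent in all such markets. For two stocks we determine the exponent of every such market. It can take any value in $[0,1/4]$, depending on a tail index, and it can oscillate.

## 1. Introduction

A market of $m\ge2$ stocks is described by i.i.d. return vectors $\mathbf X,\mathbf X_1,\mathbf X_2,\ldots$ with positive components. A portfolio is a point $\mathbf b$ of the simplex $B$. An investor who uses $\mathbf b_i$ on day $i$ has capital $S_n=\prod_{i\le n}\mathbf b_i\mathbf X_i$ after $n$ days.

Put $\mathbf e=(1,\ldots,1)$, and let $\mathbf b^*$ maximize $E\ln(\mathbf{bX}/\mathbf{eX})$. This definition needs no integrability, and it gives the usual log-optimal portfolio whenever the optimal growth rate is finite. The return $\mathbf b^*\mathbf X$ is a.s. unique, and $E(X_j/\mathbf b^*\mathbf X)\le1$ for every $j$ (see [3]). We write $S_n^*$ for the capital of $\mathbf b^*$.

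Morvai [1] studied the capital $\hat S_n$ of an investor who always uses the log-optimal portfolio of the empirical distribution. For stationary ergodic markets with $E|\ln X_j|<\infty$ he proved that the deficit

$$D_n=\ln S_n^*-\ln\hat S_n$$

is $o(n)$ a.s.; see also [2]. He offered this selector as a simple alternative to Cover's universal portfolio [4]. A version of the latter has deficit at most $\frac{m-1}2\ln n+O(1)$ on every sequence [5]. Our goal is to find how far Morvai's $o(n)$ can be lowered in i.i.d. markets, and whether the simpler selector needs a larger constant than $(m-1)/2$.

Logarithmic bounds for this selector are known when the ratios of the returns are bounded, with constants that depend on the bound [7], [8]. Without such a bound, even its log-barrier regularization can lose order $2^m\ln n\ln\ln n$ on individual sequences [9]. Independence alone does not settle the constant either: in exponential families, plug-in prediction of misspecified i.i.d. data can cost more than $\frac12\ln n$ per parameter [10]. For fair bets on bounded observations, the capital of the plug-in rule is shown in [11] to tend to zero.

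The difficulty comes from stocks that $\mathbf b^*$ only just declines to buy. If their relative returns have finite variance, Chernoff's boundary asymptotics [12] apply. Otherwise the estimate need not be asymptotically Gaussian, as Battey, McCullagh and Xiang [13] showed for two-component mixtures. I know of no earlier sharp bound on the deficit that covers this case.

## 2. The deficit of the empirical log-optimal portfolio

The selector uses the uniform portfolio on the first day. On day $n+1$ it uses

$$\hat{\mathbf b}_n\in\arg\max_{\mathbf b\in B}\sum_{i=1}^n\ln\mathbf{bX}_i,$$

with ties broken in any way. Put

$$Y_j=\frac{X_j}{\mathbf b^*\mathbf X}-1,$$

so that $Y_j>-1$, $EY_j\le0$ and $\sum_jb_j^*Y_j=0$. A stock with $EY_j=0$ is called *light* if $EY_j^2<\infty$ and *heavy* otherwise. Every stock with $b_j^*>0$ is light, since then $EY_j=0$ and $Y_j\le1/b_j^*$. Let $h$ be the number of heavy stocks.

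Let $V\subset L^2$ be the linear span of the light $Y_j$, and let $K\subset V$ be the convex cone they generate. Let $\Pi$ be the projection onto $K$ and $\xi$ a standard Gaussian vector of $V$. The statistical dimension [14] of $K$ is

$$\delta=E\|\Pi\xi\|^2 .$$

THEOREM 1. Suppose $\mathbf X_1,\mathbf X_2,\ldots$ are i.i.d. with positive components. Then

$$\frac\delta2\le\liminf_{n\to\infty}\frac{D_n}{\ln n}\le\limsup_{n\to\infty}\frac{D_n}{\ln n}\le\frac\delta2+\frac{19}{40}\,h\le\frac{m-1}2\qquad\text{a.s.}$$

The upper limit equals $(m-1)/2$ if and only if $\mathbf b^*$ has no zero coordinate and the $m$ components of $\mathbf X$ are linearly independent random variables.

For two stocks, Theorem 1 gives the limit $0$ or $1/2$ except in the following case (or the same case with the stocks interchanged). Write $\Psi(x)=x^2/(1+|x|)$.

THEOREM 2. Suppose in addition that $m=2$, and that $Y=X_2/X_1-1$ has mean zero and is not a.s. zero. Define $a_n>0$ by $nE\Psi(Y/a_n)=1$. Then

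$$D_n=\frac12\ln\frac n{a_n}+O\big((\ln n)^{3/4}\big)\qquad\text{a.s.},$$

and all limit points of $D_n/\ln n$ lie in $[0,1/4]$. If $P(Y>x)=x^{-\alpha+o(1)}$ with $1\le\alpha\le2$, then

$$\lim_{n\to\infty}\frac{D_n}{\ln n}=\frac{\alpha-1}{2\alpha}\qquad\text{a.s.}$$

There is also such a market, with $E|\ln X_j|<\infty$, in which the lower limit is $0$ and the upper limit is $1/4$ a.s.

The constant $(m-1)/2$ cannot be lowered by any selector; the Remark at the end recalls the argument. The intermediate constant $19/40$ is not claimed to be sharp, and for $m\ge3$ with $h\ge1$ we do not determine the exact exponent.

We fix notation for the proofs. Let $J$ be the set of light and heavy stocks for which $Y_j$ is not a.s. zero. Put $\mathbf Y=(Y_j)_{j\in J}$, with values $\mathbf Y_i=(Y_{ij})$ on day $i$. We discard the null event on which some $\mathbf Y_i$ violates a linear relation that $\mathbf Y$ satisfies a.s. For vectors, $|\cdot|$ is the $\ell^1$ norm. Positive constants $c,C$ depend only on the law of $\mathbf X$ and on their subscripts. The $O$ and $o$ terms may also depend on the parameters $\epsilon,\theta$ below.

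The function $\Psi$ is even and convex, and for $s>0$,

$$\min(s,s^2)\Psi(x)\le\Psi(sx)\le\max(s,s^2)\Psi(x),\qquad\Psi(x+y)\le2\Psi(x)+2\Psi(y).\tag1$$

On $x\ge-1/2$, each of the functions

$$x-\ln(1+x),\qquad\frac{x^2}{1+x},\qquad e^{-x}-1+x,\qquad(\sqrt{1+x}-1)^2\tag2$$

lies between constant multiples of $\Psi(x)$. Moreover $\ln^2(1+x)\le C\Psi(x)$ there.

For $j\in J$ define $a_{tj}$ by $tE\Psi(Y_j/a_{tj})=1$. Since $E|Y_j|\le2$, and $a_{tj}^2/t=E[Y_j^2/(1+|Y_j|/a_{tj})]$ increases to $EY_j^2$, we have

$$c\sqrt t\le a_{tj}\le2t,\qquad a_{tj}/\sqrt t\to\infty\ \text{ if $j$ is heavy.}\tag3$$

Let $0<\epsilon\le\epsilon_0=1/(2m)$. For $\beta$ in the box $Q_\epsilon=[0,\epsilon]^J$ put

$$L_t(\beta)=\sum_{i\le t}\ln(1+\beta\mathbf Y_i),\qquad F(\beta)=-E\ln(1+\beta\mathbf Y).$$

Here $\beta\mathbf Y\ge-|\beta|\ge-1/2$, so by (2), $F(\beta)$ lies between constant multiples of $E\Psi(\beta\mathbf Y)$.

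Let $\beta_t=(\beta_{tj})$ be the maximizer of $L_t$ on $Q_\epsilon$ of least Euclidean norm, with $\beta_0=0$. Let $\beta_t^{(i)}$ be the same with day $i$ left out. We call $\beta_t,\beta_t^{(1)},\ldots,\beta_t^{(t)}$ the *fits* at time $t$. If a fit $\gamma$, computed from the set of days $I$, has no coordinate equal to $\epsilon$, then

$$\sum_{l\in I}\frac{Y_{lj}}{1+\gamma\mathbf Y_l}\le0\ \text{ with equality if }\gamma_j>0,\qquad\text{and hence}\qquad\sum_{l\in I}\frac1{1+\gamma\mathbf Y_l}=\#I.\tag4$$

Call $\beta\in Q_\epsilon$ *minimal* if it has least Euclidean norm among the $\gamma\in Q_\epsilon$ with $\gamma\mathbf Y=\beta\mathbf Y$ a.s. All fits are minimal.

*Lemma 1.* If $\beta$ is minimal, then for $j\in J$ and $t\ge1$,

$$|\beta|^2\le CF(\beta),\qquad E\Psi(\beta_jY_j)\le CF(\beta),\qquad\beta_j\le C\,\frac{1+tF(\beta)}{a_{tj}}.$$

*Proof.* By Carathéodory's theorem, $\beta\mathbf Y$ is a nonnegative combination $\gamma\mathbf Y$ of linearly independent $Y_j$. Hence $|\gamma|\le CE|\beta\mathbf Y|$. If $\gamma\in Q_\epsilon$, minimality gives $|\beta|\le m|\gamma|$. Otherwise $|\beta|\le m\epsilon\le m|\gamma|$.

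As $E|\beta\mathbf Y|\le1$, Jensen's inequality gives $(E|\beta\mathbf Y|)^2\le2E\Psi(\beta\mathbf Y)$. This proves the first bound. The second follows from $|\beta_jY_j|\le|\beta\mathbf Y|+|\beta|$ and (1). The third holds because $tE\Psi(\beta_jY_j)\ge\beta_ja_{tj}$ whenever $\beta_ja_{tj}\ge1$. ∎

*Lemma 2.* Let

$$\Xi_t=1+\sup\{tF(\beta):\beta\in Q_{\epsilon_0},\ L_t(\beta)\ge-1\}.$$

Then $\sup_tE\Xi_t^p<\infty$ for every $p$. If $\gamma$ is a fit at time $t$, or $\gamma=\beta_{t+1}$, then $1+tF(\gamma)\le\Xi_t$.

*Proof.* For a fit, $L_t(\gamma)\ge-\ln2$. For $\gamma=\beta_{t+1}$ put $u_l=1+\gamma\mathbf Y_l$. Optimality in the direction of $0$ gives $\sum_{l\le t+1}(1-1/u_l)\ge0$. Thus $L_t(\gamma)\ge\sum_{l\le t}(1-1/u_l)\ge-1$. This proves the second assertion.

Let $x\ge2$ and suppose $\Xi_t>1+x$. By concavity of $L_t$, there is a minimal $\beta\in Q_{\epsilon_0}$ with $tF(\beta)=x$ and $L_t(\beta)\ge-1$. The centered sum $g=L_t+tF$ then has $g(\beta)\ge x/2$. By Lemma 1, $\beta$ lies in the box $\prod_j[0,q_j]$, where $q_j\le\epsilon_0$ is the largest number with $tE\Psi(q_jY_j)\le Cx$.

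Integrating mixed partial derivatives gives

$$\ln(1+\beta\mathbf Y)=\sum_{\emptyset\ne A\subset J}(-1)^{\#A-1}(\#A-1)!\int\pi_A(\gamma)\prod_{j\in A}\frac{d\gamma_j}{\gamma_j},\qquad\pi_A(\gamma)=\prod_{j\in A}\frac{\gamma_jY_j}{1+\gamma\mathbf Y}.$$

Here $0<\gamma_j<\beta_j$ for $j\in A$, and $\gamma_j=0$ otherwise. Each factor of $\pi_A$ has modulus at most $\min(1,2\gamma_j|Y_j|)$. So $|\pi_A|\le1$, and by (1), $tE\pi_A^2\le Cx\rho$, where $\rho=\min_{j\in A}\gamma_j/q_j$.

By Rosenthal's inequality, for $p\ge2$ the centered sum of $t$ independent copies of $\pi_A$ has $L^p$ norm at most

$$C_p\big((x\rho)^{1/2}+(x\rho)^{1/p}\big)\le C_p\sqrt x\prod_{j\in A}(\gamma_j/q_j)^{1/(pm)}.$$

The last product is integrable over the box against $\prod d\gamma_j/\gamma_j$, and its integral does not depend on the $q_j$. By Minkowski's inequality, the supremum of $|g|$ over the box has $L^p$ norm at most $C_p\sqrt x$. Hence $P(\Xi_t>1+x)\le C_px^{-p/2}$. ∎

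*Lemma 3.* For each $\epsilon$, almost surely for all large $t$,

$$\hat{\mathbf b}_t\mathbf X_{t+1}=(1+\beta_t\mathbf Y_{t+1})\,\mathbf b^*\mathbf X_{t+1}.$$

*Proof.* Lemmas 1 and 2 and the Borel–Cantelli lemma give $\beta_t\to0$ a.s., so (4) holds for large $t$. Consider the portfolio $\mathbf b=(1-|\beta_t|)\mathbf b^*+\beta_t$. Its returns are $\mathbf{bX}_i=(1+\beta_t\mathbf Y_i)\mathbf b^*\mathbf X_i$. For large $t$,

$$\sum_{i\le t}\frac{X_{ij}}{\mathbf{bX}_i}=\sum_{i\le t}\frac{1+Y_{ij}}{1+\beta_t\mathbf Y_i}\le t\qquad(j=1,\ldots,m).$$

Indeed, if $EY_j=0$ this follows from (4). If $EY_j<0$ it follows from the strong law and $1+\beta_t\mathbf Y_i\ge1-|\beta_t|$.

Since $\ln x<x-1$ for $x\ne1$, the portfolio $\mathbf b$ maximizes the empirical growth rate, and every maximizer has the same returns on days $1,\ldots,t$. For large $t$, the vector $\mathbf X_{t+1}$ lies in the span of $\mathbf X_1,\ldots,\mathbf X_t$. ∎

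*Lemma 4.* Let $\Lambda_n=\sum_{t<n}EF(\beta_t)$. For each $\epsilon$,

$$D_n=\Lambda_n+O\big((\ln n)^{3/4}\big)\qquad\text{a.s.}$$

*Proof.* Returns are positive, so by Lemma 3 we may replace $D_n$ by $-\sum_{t\le n}\ln(1+\beta_{t-1}\mathbf Y_t)$. This differs from $A_n=\sum_{t<n}F(\beta_t)$ by a martingale. Its $t$-th increment has variance at most $CEF(\beta_{t-1})\le C/t$. By Kronecker's lemma the martingale is $o((\ln n)^{3/4})$ a.s.

For $A_n$ we use the variance argument of almost sure central limit theory [15]. Hoeffding [16] showed that a symmetric function $\phi$ of $t$ i.i.d. variables satisfies

$$\operatorname{Var}E(\phi\mid\mathbf X_1,\ldots,\mathbf X_s)\le\frac st\operatorname{Var}\phi\qquad(s\le t).$$

The variable $F(\beta_t)$ is such a function, and its $L^2$ norm is at most $C/t$. Therefore

$$|\operatorname{Cov}(F(\beta_s),F(\beta_t))|\le Cs^{-1/2}t^{-3/2},\qquad\operatorname{Var}A_n\le C\ln n.$$

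Along $n_k=\lfloor e^{k^4}\rfloor$, Chebyshev's inequality gives $|A_{n_k}-\Lambda_{n_k}|\le k^3$ eventually a.s. Both sequences are nondecreasing, and $\Lambda_{n_{k+1}}-\Lambda_{n_k}=O(k^3)$. ∎

It remains to estimate $\Lambda_n$. Let $H_t$ be the set of $j$ such that $\gamma_j>0$ for some fit $\gamma$ at time $t$. Let $r_t$ be the dimension of the span of the random variables $Y_j$, $j\in H_t$.

The next lemma is a leave-one-out bound in terms of leverages, a device used for exp-concave losses in [17]. Its second term allows for days whose influence is not small.

*Lemma 5.* Fix $t$, and put

$$u_i=1+\beta_t\mathbf Y_i,\qquad v_i=1+\beta_t^{(i)}\mathbf Y_i,\qquad\Delta_{ti}=L_t(\beta_t)-L_t(\beta_t^{(i)}).$$

Let $\tau_{t1},\ldots,\tau_{tt}$ be the diagonal entries of the orthogonal projection of $\mathbb R^t$ onto the span of the vectors $(Y_{lj}/u_l)_{l\le t}$, $j\in H_t$. Then $\sum_i\tau_{ti}\le r_t$, $v_i\le u_i$, and

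$$\Delta_{ti}\le\frac{\tau_{ti}}2+\frac9{20}\,\frac{u_i-v_i}{v_i}.$$

For every $\theta>0$ there is a $d_0>0$, depending only on $\theta$, such that $9/20$ may be replaced by $\theta$ when $1-v_i/u_i\le d_0$.

*Proof.* The trace of a projection is its rank, which gives the first assertion. Put

$$w_l=\frac{1+\beta_t^{(i)}\mathbf Y_l}{u_l},\qquad d=1-w_i,\qquad x^2=\sum_{l\ne i}(w_l-1)^2\quad(x\ge0).$$

Optimality of $\beta_t^{(i)}$ in the direction of $\beta_t$ gives $\sum_{l\ne i}(1/w_l-1)\le0$. By Jensen's inequality, for $l\neq i$,

$$\ln w_l+\frac1{w_l}-1=(w_l-1)^2\int_0^1\frac{s\,ds}{(1+s(w_l-1))^2}\ge\frac{(w_l-1)^2}{2(1+2x/3)^2}.$$

Consequently

$$0\le\Delta_{ti}=-\sum_l\ln w_l\le-\ln(1-d)-\frac{x^2}{2(1+2x/3)^2}.$$

So $d\ge0$, and we may assume $d>0$. The vector $(1-w_l)_l$ lies in the range of the projection, whence $\tau_{ti}\ge d^2/(d^2+x^2)$. Thus

$$\Delta_{ti}-\frac{\tau_{ti}}2\le-\ln(1-d)-\frac{q(d)}2,\qquad q(d)=\inf_{x\ge0}\Big[\frac{x^2}{(1+2x/3)^2}+\frac{d^2}{d^2+x^2}\Big].\tag5$$

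We claim that $q(d)\ge\min(9d/8,1/2)$. As $q$ is nondecreasing, suppose $y=9d/8\le1/2$. Put $s=x^2$ and use $(1+2x/3)^2\le\frac32+\frac43s$. After clearing denominators, it suffices to show that

$$\Big(1-\frac43y\Big)s^2+\Big(d^2+\frac43d^2(1-y)-\frac32y\Big)s+\frac32d^2(1-y)\ge0.$$

The coefficient of $s^2$ is at least $\frac23(1-y)$. The coefficient of $s$ is at least $\frac53d^2-\frac{27}{16}d\ge-2d(1-y)$. So the left side is at least $\frac23(1-y)(s-\frac32d)^2$, and the claim follows.

The function $-\ln(1-d)-\frac9{20}\frac d{1-d}$ has maximum $\ln\frac{20}9-\frac{11}{20}<\frac14$. By its power series it is also at most $\frac{11}{20}d+\frac1{20}d^2-\frac7{60}d^3\le\frac9{16}d$. It is therefore at most $q(d)/2$. Since $d/(1-d)=(u_i-v_i)/v_i$, the stated inequality follows from (5).

Finally, fix $x_0>0$. For $x\le x_0$, the inequality of arithmetic and geometric means shows that the bracket in (5) is at least $2d/(1+x_0)-d^2$. For $x>x_0$ it is at least $x_0^2/(1+x_0)^2$. Hence $q(d)\ge(2-o(1))d$ as $d\to0$, which gives the last assertion. ∎

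Write

$$T_{tj}(z)=\sum_{i\le t}\frac{Y_{ij}}{1+zY_{ij}},\qquad T_{tj}=T_{tj}(0).$$

The following lemma treats the light stocks, along the lines of [12].

*Lemma 6.* Let $r_t'$ be the dimension of the span of the light $Y_j$ with $j\in H_t$. Then

$$\limsup_{t\to\infty}Er_t'\le\delta,\qquad\liminf_{t\to\infty}tEF(\beta_t)\ge\delta/2.$$

*Proof.* Define $\xi_t\in V$ by $\langle\xi_t,Y_j\rangle=T_{tj}/\sqrt t$ for light $j$. By the central limit theorem, $\xi_t$ converges in law to $\xi$. For a fit $\gamma$ put

$$p_\gamma=\sqrt t\sum_{j\text{ light}}\gamma_jY_j\in K.$$

All the estimates below are uniform over the fits.

Lemmas 1 and 2 give $\gamma_j\le C\Xi_t/a_{tj}$. So $\sqrt t\gamma_j$ is $O_P(1)$ for light $j$ and $o_P(1)$ for heavy $j$. With $g_l=\gamma\mathbf Y_l/(1+\gamma\mathbf Y_l)$, we get from (1) and (2)

$$\sum_{l\le t}g_l^2\le C\Xi_t^2\sum_{l\le t}\sum_{j\in J}\Psi(Y_{lj}/a_{tj})=O_P(1).$$

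Fix a light $j$ and $R>0$, and consider $t^{-1/2}\sum_lY_{lj}g_l$. By the law of large numbers, the days with $|\mathbf Y_l|\le R$ contribute $\langle Y_jI_{\{|\mathbf Y|\le R\}},p_\gamma\rangle+o_P(1)$. By the Cauchy–Schwarz inequality, the other days contribute at most

$$O_P(1)\Big(\frac1t\sum_lY_{lj}^2I_{\{|\mathbf Y_l|>R\}}\Big)^{1/2}.$$

Let $R\to\infty$, and note that $\max_{l\le t}|Y_{lj}|=o_P(\sqrt t)$. It follows that

$$\frac1{\sqrt t}\sum_{l\in I}\frac{Y_{lj}}{1+\gamma\mathbf Y_l}=\langle Y_j,\xi_t-p_\gamma\rangle+o_P(1).\tag6$$

With probability tending to one, (4) holds for all fits. Both $p_\gamma$ and $\Pi\xi_t$ are nonnegative combinations of the light $Y_j$ with $O_P(1)$ coefficients. Hence (4) and (6) give $\langle\Pi\xi_t-p_\gamma,\xi_t-p_\gamma\rangle\le o_P(1)$. Adding the projection inequality $\langle p_\gamma-\Pi\xi_t,\xi_t-\Pi\xi_t\rangle\le0$ yields

$$\|p_\gamma-\Pi\xi_t\|=o_P(1).$$

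Since $x-\ln(1+x)\ge0$, the variable $tF(\beta_t)$ is at least $\frac12\|I_{\{|\mathbf Y|\le R\}}\Pi\xi_t\|^2-o_P(1)$. Fatou's lemma and $R\to\infty$ prove the second assertion.

For $x\in V$ and $\eta\ge0$, let $\rho_\eta(x)$ be the dimension of the span of the light $Y_j$ with $|\langle Y_j,x-\Pi x\rangle|\le\eta$. This function is upper semicontinuous. For $\eta>0$, (4) and (6) give $r_t'\le\rho_\eta(\xi_t)$ with probability tending to one. Letting $\eta\downarrow0$, we obtain $\limsup Er_t'\le E\rho_0(\xi)$.

The point $x-\Pi x$ is the projection of $x$ onto the polar cone of $K$. It lies in the relative interior of a face $\Phi(x)$ of that cone. Any light $Y_j$ orthogonal to this point is orthogonal to the whole face, so $\rho_0(x)\le\dim V-\dim\Phi(x)$.

For a polyhedral cone, the expected dimension of the face whose relative interior contains the projection of $\xi$ equals the expected squared norm of that projection [14]. Thus $E\dim\Phi(\xi)=\dim V-\delta$, and $E\rho_0(\xi)\le\delta$. ∎

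For the heavy stocks we need a fact about random walks. The formula for $EM$ in its proof is Kingman's [18].

*Lemma 7.* Let $W_t$ be a random walk started at $0$, with bounded increments $\eta\ge-2$ of mean $-\mu<0$. Put $U(A)=\sum_{t\ge0}P(W_t\in A)$. Then

$$\mu\,U((a,b])\le b-a+2\quad(a<b),\qquad\Big|\mu\,U((0,\infty))-\frac{E\eta^2}{2\mu}\Big|\le2.$$

*Proof.* The maximum $M=\sup_{t\ge0}W_t$ has all moments. It has the law of $(M+\eta)^+$, where $\eta$ is independent of $M$. Put $N=(M+\eta)^-\in[0,2]$. Comparing first and second moments gives

$$EN=\mu,\qquad EM=\frac{E\eta^2-EN^2}{2\mu},\qquad 0\le\frac{EN^2}{2\mu}\le1.$$

Decomposing according to the last time the walk is above $x$,

$$P(M>x)=\int P(0<y-x\le N)\,U(dy).$$

Integration over $a-2<x<b$ gives the first bound. Integration over $x>0$ and over $x>-2$ gives $EM\le\mu\,U((0,\infty))\le EM+2$, and the second bound follows. ∎

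For $j\in J$ put $f_j(z)=-E\ln(1+zY_j)$. Let $z_{tj}$ be the least maximizer of $\sum_{i\le t}\ln(1+zY_{ij})$ on $[0,\epsilon]$. It is the amount of stock $j$ that would be bought if the other stocks of $J$ were absent. For $0\le z<\epsilon$, we have $z_{tj}>z$ if and only if $T_{tj}(z)>0$.

*Lemma 8.* For $j\in J$,

$$\sum_{t<n}Ef_j(z_{tj})=\frac12\ln\frac n{a_{nj}}+O(1),\tag7$$

$$\sum_{t\le n}\frac{P(T_{tj}>0)}t\le\ln\frac n{a_{nj}}+O(1).\tag8$$

If $j$ is heavy, then also

$$\sum_{t\le n}\frac{E(z_{tj}T_{tj})}t\le\ln a_{nj}+o(\ln n).\tag9$$

*Proof.* We drop the index $j$ and take $n$ so large that $1/a_n<\epsilon$. For $0<z\le\epsilon$, the walk $T_t(z)$ has increments $\eta=Y/(1+zY)\in(-2,1/z)$. These satisfy

$$\mu(z):=-E\eta=f'(z)=zE(Y\eta),\qquad\mu'(z)=E\eta^2.$$

By (2), $f(1/a_n)$ is of exact order $1/n$, and $\mu(1/a_n)$ is of exact order $a_n/n$.

The left side of (7) equals

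$$\int_0^\epsilon\mu(z)\sum_{t<n}P(T_t(z)>0)\,dz.$$

The range $z\le1/a_n$ contributes at most $nf(1/a_n)=O(1)$. If $T_t(z)>0$, then $\prod_{i\le t}(1+zY_i)>1$. So by Markov's inequality and (2),

$$P(T_t(z)>0)\le\big(E\sqrt{1+zY}\big)^t=\Big(1-\tfrac12E(\sqrt{1+zY}-1)^2\Big)^t\le e^{-ctf(z)}.$$

On the range $z>1/a_n$, extending the sum to all $t$ therefore adds at most

$$C\int_{1/a_n}^\epsilon\frac{f'(z)}{f(z)}e^{-cnf(z)}\,dz=O(1).$$

By Lemma 7, the extended integral is

$$\int_{1/a_n}^\epsilon\frac{\mu'(z)}{2\mu(z)}\,dz+O(1)=\frac12\ln\frac n{a_n}+O(1).$$

This proves (7).

For (8) put $\lambda=1/a_n$ and $s=1/Ee^{-\lambda Y}$. By (2), $1-s$ is of exact order $1/n$. Let $\sigma=\min\{t\ge1:T_t\le0\}$. The martingale $s^te^{-\lambda T_t}$ is bounded by $e^\lambda$ up to time $\sigma$. Hence $1\le e^\lambda Es^\sigma$, and so $1-Es^\sigma\le\lambda$.

Sparre Andersen's identity [19, XII.7] states that

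$$1-Es^\sigma=\exp\Big(-\sum_{t\ge1}\frac{s^t}tP(T_t\le0)\Big).$$

Thus

$$\sum_{t\ge1}\frac{s^t}tP(T_t>0)=\ln\frac{1-Es^\sigma}{1-s}\le\ln\frac n{a_n}+O(1).$$

Since $\sum_{t\le n}(1-s^t)/t\le n(1-s)=O(1)$, we get (8).

For (9) write $E(z_tT_t)=\int_0^\epsilon E[T_t;\,T_t(z)>0]\,dz$. Splitting $Y$ at $|Y|=a_n$ shows that

$$\frac{E|T_t|}{a_n}\le\sqrt{\frac{2t}n}+\frac{4t}n.$$

So the range $z\le1/a_n$ contributes $O(1)$ to (9). For the other $z$, symmetry and $EY=0$ give

$$\frac1tE[T_t;\,T_t(z)>0]=E[Y_t;\,T_{t-1}(z)>-\eta_t]=E[Y_t;\,-\eta_t<T_{t-1}(z)\le2].$$

By Lemma 7 and $EY^+\le1$, the sum of these terms over $t\le n$ is at most

$$\frac{E[Y^+(\eta+4)]}{\mu(z)}\le\frac1z+\frac4{\mu(z)}.$$

As $EY^2=\infty$, we have $\mu(z)/z\to\infty$ when $z\to0$. Integration over $[1/a_n,\epsilon]$, together with (3), gives (9). ∎

The right sides of (8) and (9) add up to $\ln n+o(\ln n)$, whatever the tail of $Y_j$. These two sums will pay for the two terms of Lemma 5. We first show that the other stocks do not disturb them.

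*Lemma 9.* If $j$ is heavy and $0<\theta<1$, then

$$P(j\in H_t)\le P(T_{tj}>0)+o(1),\qquad E(\beta_{tj}T_{tj})\le\frac{E(z_{tj}T_{tj})}{1-\theta}+o(1).$$

*Proof.* Let $\gamma$ be a fit with $\gamma_j>0$, computed from the days $I$. We claim that

$$\sum_{l\in I}\frac{Y_{lj}}{1+\gamma_jY_{lj}}\ge-\frac2\epsilon\,t|\gamma|.\tag{10}$$

If some coordinate of $\gamma$ equals $\epsilon$, this holds because each term exceeds $-2$. Otherwise (4) gives $\sum_I(1+Y_{lj})/(1+\gamma\mathbf Y_l)=\#I$. Since $1+\gamma\mathbf Y_l\ge(1-2|\gamma|)(1+\gamma_jY_{lj})$, we obtain

$$\#I+(1-\gamma_j)\sum_{l\in I}\frac{Y_{lj}}{1+\gamma_jY_{lj}}=\sum_{l\in I}\frac{1+Y_{lj}}{1+\gamma_jY_{lj}}\ge(1-2|\gamma|)\#I.$$

This implies (10).

By (10) and Lemmas 1 and 2, $j\in H_t$ implies $T_{tj}\ge-1-C_\epsilon\sqrt{t\Xi_t}$. Let $\chi$ be the characteristic function of $Y_j$. The variance is infinite, so Fatou's lemma gives $t(1-|\chi(u/\sqrt t)|^2)\to\infty$ for $u\ne0$. With $G$ standard normal, it follows that

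$$E\exp(-T_{tj}^2/2t)=E\chi(G/\sqrt t)^t\to0.$$

Thus $|T_{tj}|/\sqrt t\to\infty$ in probability, and the first assertion follows.

For the second, drop the index $j$ from $T_{tj}$, $z_{tj}$ and $a_{tj}$. Put $z=\beta_{tj}$ and $\omega=2tz|\beta_t|/\epsilon$. We show that

$$zT_t\le\frac{z_tT_t}{1-\theta}+\frac{8\omega}\theta(1+zT_t^+).\tag{11}$$

Since $z_tT_t\ge0$, this is clear if $T_t\le0$, if $(1-\theta)z\le z_t$, or if $\omega>\theta/4$.

In the remaining case, $z'=(1-\theta)z$ exceeds $z_t$, so $T_t(z')\le0$. With $x_i=zY_{ij}$, (10) gives

$$\theta\sum_i\frac{x_i^2}{(1+|x_i|)^2}\le z\big(T_t(z')-T_t(z)\big)\le\omega\le\frac\theta4.$$

Hence every $|x_i|\le1$, and $\sum x_i^2\le4\omega/\theta$. Then

$$zT_t\le z\big(T_t-T_t(z')\big)\le2\sum x_i^2\le8\omega/\theta,$$

which proves (11).

Put $\Gamma=1+tF(\beta_t)$. By Lemma 1, the last term of (11) is at most

$$C_{\epsilon,\theta}\,\frac{\sqrt t}{a_t}\,\Gamma^3\Big(1+\frac{T_t^+}{a_t}\Big).$$

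In view of (3), it suffices to bound $E(\Gamma^3T_t^+)/a_t$ for large $t$. We have $T_t\le T'+\sum_iY_{ij}I_{\{Y_{ij}>a_t\}}$, where $T'$ is the centered sum of the $Y_{ij}I_{\{Y_{ij}\le a_t\}}$. Since $E(T'/a_t)^2\le2$, Lemma 2 and the Cauchy–Schwarz inequality handle $T'$.

Lemma 2 also gives $\Gamma\le2\Xi_{t-1}$, and $\Xi_{t-1}$ is independent of $\mathbf Y_t$. By symmetry, the remaining sum therefore contributes at most

$$8E\Xi_{t-1}^3\cdot\frac t{a_t}E[Y_j;\,Y_j>a_t]\le16E\Xi_{t-1}^3.\qquad∎$$

*Proof of Theorem 1.* The first inequality follows from Lemmas 4 and 6.

For the upper bound, fix $0<\theta<1/4$ and take $d_0$ from Lemma 5. Choose $R$ so that $E[Y_j^2;\,|\mathbf Y|>R]\le\theta^2$ for all light $j$. Then choose $\epsilon\le\epsilon_0$ with $m\epsilon\le\theta$ and $2\epsilon R\le d_0$. In Lemma 5 we then have $v_i\ge1-\theta$ always, and $1-v_i/u_i\le d_0$ whenever $|\mathbf Y_i|\le R$.

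Let $\kappa_t=\theta$ if $|\mathbf Y_t|\le R$, and $\kappa_t=9/20$ otherwise. Since $\beta_t^{(t)}=\beta_{t-1}$, Lemma 5 and symmetry give

$$E\Delta_{tt}\le\frac{Er_t}{2t}+\frac1{1-\theta}E\big[(\beta_t-\beta_{t-1})\kappa_t\mathbf Y_t\big].\tag{12}$$

Also

$$\sum_{t\le n}\Delta_{tt}=L_n(\beta_n)-\sum_{t\le n}\ln(1+\beta_{t-1}\mathbf Y_t),\qquad L_n(\beta_n)\ge0,$$

so that $\Lambda_n\le\sum_{t\le n}E\Delta_{tt}$.

Put $\mathbf c=E\kappa_1\mathbf Y_1$ and $\tilde T_{tj}=\sum_{i\le t}(\kappa_iY_{ij}-c_j)$. The vector $\beta_{t-1}$ is independent of $\mathbf Y_t$, and $\beta_t$ is symmetric in the days. Hence

$$E\big[(\beta_t-\beta_{t-1})\kappa_t\mathbf Y_t\big]=\frac1t\sum_{j\in J}E(\beta_{tj}\tilde T_{tj})+(E\beta_t-E\beta_{t-1})\mathbf c.$$

The last term telescopes to $O(1)$ when summed over $t$.

For light $j$ we have $E\beta_{tj}^2\le C/t$ and $E\tilde T_{tj}^2\le C\theta^2t$. So $E(\beta_{tj}\tilde T_{tj})\le C\theta$, where $C$ does not depend on $\epsilon$ or $R$.

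For heavy $j$, the difference $\tilde T_{tj}-\frac9{20}T_{tj}$ is a sum of bounded centered i.i.d. variables, and $E\beta_{tj}^2\le C/a_{tj}^2=o(1/t)$. By Lemma 9,

$$E(\beta_{tj}\tilde T_{tj})\le\frac9{20(1-\theta)}E(z_{tj}T_{tj})+o(1).$$

Lemmas 6 and 9 also give

$$Er_t\le\delta+\sum_{j\text{ heavy}}P(T_{tj}>0)+o(1).$$

We now sum (12) and apply (8), (9) and (3):

$$\Lambda_n\le\Big(\frac\delta2+C\theta+o(1)\Big)\ln n+\sum_{j\text{ heavy}}\Big(\frac12\ln\frac n{a_{nj}}+\frac9{20}\ln a_{nj}\Big).$$

Since $a_{nj}\ge c\sqrt n$, each term of the last sum is at most $\frac{19}{40}\ln n+O(1)$. Lemma 4, with $\theta\to0$ along a sequence, gives the upper bound.

The relation $\sum b_j^*Y_j=0$ involves only light stocks. Therefore $\delta\le\dim V\le m-1-h$, which gives the last inequality. It also shows that the upper limit is $(m-1)/2$ exactly when $\delta=m-1$, that is, when $\dim V=m-1$ and $K=V$.

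In that case all stocks are light, and every linear relation among the $Y_j$ is a multiple of $\mathbf b^*$. As $-\sum_jY_j\in K$, some relation has only positive coefficients, so all $b_j^*>0$. If $\mathbf{wX}=0$ a.s., then $\mathbf{we}+\sum w_jY_j=0$. Taking expectations shows that $\mathbf w$ is a relation with $\mathbf{we}=0$, so $\mathbf w=0$.

Conversely, suppose all $b_j^*>0$ and the components of $\mathbf X$ are linearly independent. Then all stocks are light and $K=V$. A relation $\sum w_jY_j=0$ gives $(\mathbf w-(\mathbf{we})\mathbf b^*)\mathbf X=0$, so $\mathbf w$ is a multiple of $\mathbf b^*$. Hence $\dim V=m-1$. ∎

*Proof of Theorem 2.* Here $\mathbf b^*=(1,0)$, $J=\{2\}$ and $\beta_t=z_{t2}$. The formula for $D_n$ follows from Lemma 4 and (7). The range of the limit points follows from (3).

Write $\phi(a)=E\Psi(Y/a)$. Then $\phi(a)\ge\frac12P(Y>a)$, and $\phi(a)\le a^{-p}E|Y|^p$ for $1\le p\le2$. Under the tail condition, take $p\uparrow\alpha$, or $p=1$ if $\alpha=1$. This gives $\phi(a)=a^{-\alpha+o(1)}$, so $a_n=n^{1/\alpha+o(1)}$.

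For the last assertion let $X_1=1$ and $y_k=2^{k!}$. Put

$$P(Y=y_{2k})=\frac1{y_{2k}\,y_{2k-1}}\qquad(k\ge2),$$

and place the remaining mass at the point of $(-1,0)$ that makes $EY=0$. Then $E|\ln X_2|<\infty$, and

$$\phi(y_{2k})\ge\frac1{2y_{2k}y_{2k-1}}=y_{2k}^{-1-o(1)},\qquad\phi(y_{2k+1})\le\frac{3+y_{2k}^2}{y_{2k+1}^2}=y_{2k+1}^{-2+o(1)}.$$

By (1), for large $a$ the choice $n=\lceil1/\phi(a)\rceil$ gives $a\le a_n\le2a$. Together with (3), this shows that $\ln a_n/\ln n$ has upper limit $1$ and lower limit $1/2$. ∎

*Remark.* That no selector improves on $(m-1)/2$ is a form of Rissanen's lower bound [6]. For $\mathbf b\in B$, let $P_{\mathbf b}$ be the i.i.d. market in which $\mathbf X=\mathbf e+\mathbf e_l$ with probability $(1+b_l)/(m+1)$, where $\mathbf e_l$ is the $l$-th unit vector. Here $\mathbf b$ is log-optimal, and $S_n^*/(m+1)^n$ is the $P_{\mathbf b}$-probability of the observed sequence. For any selector, $S_n/(m+1)^n$ defines a probability $Q$ on sequences that does not depend on $\mathbf b$.

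Let $A_n(\mathbf b)$ be the event that the observed frequencies are within $n^{-1/2}\ln n$ of their expectations. It holds eventually $P_{\mathbf b}$-a.s. For $c<(m-1)/2$,

$$\int_BP_{\mathbf b}\big(A_n(\mathbf b),\ S_n\ge n^{-c}S_n^*\big)\,d\mathbf b\le n^c\int_BQ(A_n(\mathbf b))\,d\mathbf b=O\big(n^{c-(m-1)/2}(\ln n)^{m-1}\big).$$

This is summable over $n=2^k$. Hence, for almost every $\mathbf b$, the selector satisfies $\limsup_n\ln(S_n^*/S_n)/\ln n\ge(m-1)/2$ $P_{\mathbf b}$-a.s.
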